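# Spiking dendritic microcircuits self-organize to follow the exact likelihood gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits are a leading proposal for how the cortex could assign credit without separate learning phases. However, their link to gradient learning was derived for noiseless rate neurons with weak feedback and ideally set weights. Here, we show that the same anatomy supports exact gradient learning in deep networks of single stochastic spiking neurons. Interneurons with geometrically distributed spike counts cancel top-down spiking exactly, and we prove that, up to clustering of spikes, no other count distribution can. We then introduce local spike-timing rules that learn this cancellation while the teacher is on. Our main theorem concerns the whole circuit, with all cells firing in parallel and all four types of synapses always plastic. From arbitrary initial weights, with no phases, weight transport or global learning signal, the circuit tracks exact gradient ascent on the log-likelihood to any prescribed accuracy. Under an explicit bound on the teaching input, the time this takes is polynomial in the number of synapses per cell and independent of the number of cells.

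## 1 Introduction

Deep networks learn by following gradients computed with backpropagation (Rumelhart et al., 1986). Whether the brain can follow a gradient is less clear. Its neurons communicate through noisy spikes, its synapses see only local events, and no known mechanism copies weights between pathways.

Sacramento et al. (2018) proposed an influential answer. In their circuit, lateral interneurons cancel the top-down input to apical dendrites, and the remainder drives plasticity of the bottom-up synapses. They showed that this approximates backpropagation when the neurons are deterministic, the feedback is weak, the top-down weights are the transposed forward weights and the lateral weights are ideal. They left open the analysis of all plasticity rules acting together.

Spiking adds two difficulties. First, fluctuations travel around the feedback loop and correlate pre- and postsynaptic activity. Cancelling the mean input therefore does not prevent weight changes in the absence of a teacher. Second, the teacher alters the activity from which the cancellation must be learned, so a rule that silences the dendrite may also remove the error.

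Here we resolve both difficulties. We first identify a self-predicting state for spiking neurons, in which the mean synaptic change equals the likelihood gradient. Next, we determine which interneurons admit such a state. Finally, we prove that the fully plastic circuit finds this state and follows the gradient, uniformly in the size of the network.

## 2 Error-encoding spiking microcircuits

### 2.1 Neuron and network model

Layer $0$ holds an input $x$ with entries in $[0,1]$. Layers $1,\dots,N$ contain $n$ pyramidal cells in total. Each cell is silent ($h_i=0$) or active ($h_i=1$), and a spike starts an active period. For input units we write $h_i=x_i$. Connections $i\to j$ lead from one layer to the next, and all sums run over existing connections.

Following Sacramento et al. (2018), each cell $j$ in layers $2,\dots,N$ has a partner interneuron in the layer below, also labelled $j$. A connection from a hidden cell $i$ to a cell $j$ comes with four synapses:

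- a bottom-up weight $W_{ji}$;
- a top-down weight $B_{ij}$;
- a weight $V_{ji}$ from cell $i$ to interneuron $j$;
- a weight $Q_{ij}=\log(1-z_{ij})$ from interneuron $j$ to cell $i$.

Thus each interneuron spike multiplies the firing rate of its target by $1-z_{ij}$. An interneuron also receives the spikes of its partner, which it uses only for plasticity.

Let $g_j$ be the spike count of interneuron $j$. The basal, interneuron, apical and somatic potentials are linear sums,

$$
v_j=b_j+\sum_iW_{ji}h_i,\quad v_j^{\rm I}=b_j+\sum_iV_{ji}h_i,\quad v_i^{\rm A}=\sum_j(B_{ij}h_j+Q_{ij}g_j),\quad u_i=v_i+v_i^{\rm A}. \tag{1}
$$

The thresholds $b_j$ are fixed. For an output cell, $v_i^{\rm A}$ is a teaching input $a_i$.

Time advances in identical steps of length $\delta$. Let $\phi(v)=1/(1+e^{-v})$. In each step, the interneurons independently emit geometric counts with means $m_j=\kappa\phi(v_j^{\rm I})$, where $\kappa>0$ is a gain:

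$$
\Pr(g_j=k)=m_j^k/(1+m_j)^{k+1},\qquad k=0,1,\dots
$$

Given the counts, all pyramidal cells update independently and in parallel. A silent cell spikes with probability $\min(1,\delta e^{u_i})$. An active cell falls silent with probability $\delta$.

For $\kappa z_{ij}>-1$, summing the geometric series gives the mean firing rate of a silent hidden cell,

$$
\rho_i=\mathrm E\,e^{u_i}=\exp\Big(v_i+\sum_jB_{ij}h_j\Big)\prod_j\frac1{1+\kappa z_{ij}\phi(v_j^{\rm I})}. \tag{2}
$$

For an output cell, $\rho_i=e^{v_i+a_i}$. At fixed weights, the limit $\delta\to0$ is the Markov chain in which cell $i$ flips at rate $\lambda_i=h_i+(1-h_i)\rho_i$. We call it the *continuous-time circuit*.

The model to be trained is the stochastic feedforward network with weights $W$. Define

$$
p(h\mid x)=\prod_j\frac{e^{h_jv_j}}{1+e^{v_j}},\qquad \ell(W;x,a)=\log\sum_hp(h\mid x)e^{a\cdot\mathbf h_N},\qquad \pi(h)=p(h\mid x)e^{a\cdot\mathbf h_N-\ell}, \tag{3}
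$$

where $\mathbf h_k$ is the activity of layer $k$. For binary labels $y$, take $a_i=\omega(2y_i-1)$. Up to a constant, $\ell$ is then the log-likelihood of $y$ when each output is read with error probability $\phi(-\omega)$, and $\pi$ is the posterior.

Examples $(x,a)$ are drawn independently from a fixed distribution. Each is shown for time $T$, that is, for $T/\delta$ steps, without pauses or resets. The objective is $\mathcal L(W)=\mathrm E\,\ell(W;x,a)$.

### 2.2 Synaptic learning rules

For the plastic circuit we set $\kappa=1$. Let $s_i(t)$ indicate that cell $i$ spikes in step $t$, and let $o_i(t)$ indicate that it falls silent. Events before step $0$ are set to zero. At every step the weights change by

$$
\Delta W_{ji}=\eta_W\,F_{ji},\qquad F_{ji}=\big(h_j-\phi(v_j)\big)h_i, \tag{4}
$$

$$
\Delta B_{ij}=\eta\,\big[s_i(t-1)s_j(t)-s_j(t-1)s_i(t)\big], \tag{5}
$$

$$
\Delta V_{ji}=\eta\,\big[s_j(t-1)o_i(t)-e^{V_{ji}}o_i(t-1)s_j(t)\big], \tag{6}
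$$

$$
\Delta z_{ij}=\eta\,\delta\,s_i(t-1)\big[(1-z_{ij})g_j(t)-(1+z_{ij})g_j(t-1)\big]. \tag{7}
$$

The weights $W,B,V$ are then clipped to $[-w,w]$, and $z$ is clipped to $[e^{-w}-1,e^w-1]$.

Rule (4) is dendritic predictive plasticity (Urbanczik and Senn, 2014). Rules (5)–(7) compare activity just before and just after an event. Each rule uses only its own weight, its presynaptic activity and signals present in its postsynaptic cell. No rule is gated by the teacher or by the start of an example.

### 2.3 Comparison to previous work

Rate-based dendritic circuits have been extended to fast inference (Haider et al., 2021), strong feedback (Meulemans et al., 2022) and approximately aligned, learned top-down weights (Max et al., 2024). Burst-based models approximate backpropagation with ensemble rates (Payeur et al., 2021; Greedy et al., 2022). Sampling has been used for dendritic predictive coding with approximate spiking inference (Mikulasch et al., 2022), and for predictive coding with continuous units and symmetric weights (Oliviers et al., 2024). Von Hünerbein et al. (2026) review dendritic learning models.

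The network (3) is a sigmoid belief network. Neal (1992) showed that its likelihood gradient is a posterior average of the form (4), with no negative phase, and we use this identity. His Gibbs sampler requires each cell to evaluate how a change in its state would alter the likelihood of every target cell. Neural sampling implements pairwise models directly (Buesing et al., 2011). The general constructions for directed models of Pecevski et al. (2011) use exponentially many auxiliary neurons or branches in the fan-in. Our circuit uses one interneuron per cell. Expanding a reciprocal normalizer as a geometric series is familiar from Monte Carlo methods (Rao et al., 2016).

Gradient rules for stochastic hidden neurons can also be built from a global scalar signal (Williams, 1992; Brea et al., 2013), but learning from such a signal slows as networks grow (Werfel et al., 2005). The idea of learning feedback weights from spike timing is due to earlier work, notably Guerguiev et al. (2020) and Gierlich et al. (2025). Rule (5) is a short-window version of that idea. Our analysis follows the general plan of two-timescale stochastic approximation (Borkar, 1997).

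To our knowledge, the exact cancellation by spiking interneurons, its converse, and the size-independent guarantee for the fully plastic circuit are new.

## 3 Results

All proofs are given in the supplementary material (SM).

### 3.1 Learning in self-predicting spiking networks follows the exact gradient

We call the circuit *self-predicting* if

$$
B_{ij}=W_{ji},\qquad V_{ji}=W_{ji},\qquad \kappa z_{ij}=e^{W_{ji}}-1. \tag{8}
$$

This is possible whenever $e^{W_{ji}}<1+\kappa$, so any weights are allowed with a large enough gain.

**Theorem 1.** *At any depth and for any teaching input, the self-predicting continuous-time circuit is reversible, with unique stationary distribution $\pi$. At every bottom-up synapse,*

$$
\mathrm E_\pi F_{ji}=\frac{\partial\ell}{\partial W_{ji}}. \tag{9}
$$

Without a teacher, $\pi=p$. The recurrent circuit then reproduces the feedforward network, and all mean bottom-up changes vanish.

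The cancellation acts on the multiplicative effect of the apical dendrite. In the feedforward network, cell $j$ multiplies the firing rate of a silent cell $i$ by $1+(e^{B_{ij}}-1)\phi(v_j)$ on average. By (2) and (8), its partner interneuron multiplies that rate by exactly the reciprocal. For $\kappa=1$ the balance condition is

$$
e^{B_{ij}}+e^{Q_{ij}}=2 .
$$

The condition $Q=-B$ of Sacramento et al. (2018) is its linearization.

### 3.2 Exact cancellation requires bursty interneurons

The geometric distribution is already forced by a two-cell circuit. Consider a constant input $x=1$, one hidden cell, and one output cell with threshold $b$ and incoming weight $W$. Let the interneuron's count have an arbitrary distribution $P_v$ on $\{0,1,\dots\}$ when its potential is $v$. Let $B$ and $Q$ be arbitrary real functions of $W$, such that the firing rates are finite.

**Theorem 2.** *Suppose that, without a teacher, both bottom-up updates of this continuous-time circuit have stationary mean zero, for all $b\in\mathbb R$ and all $W$ in a nonempty open interval of positive numbers. Then $B=W$ on that interval. Moreover, there are $\kappa>0$ and a distribution of positive integer cluster sizes, both independent of $v$, such that $P_v$ is the law of the total size of a geometric number, with mean $\kappa\phi(v)$, of independent clusters. In particular, whenever the variance is finite,*

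$$
\operatorname{Var}g\ \ge\ \mathrm Eg+(\mathrm Eg)^2 .
$$

An interneuron that copies the binary statistics of its partner therefore produces spurious learning for some parameters, and so does a Poisson interneuron. A noise-free interneuron with graded output fails as well (see SM).

### 3.3 The fully plastic network tracks gradient ascent at any size

We now drop (8), keep $\delta$ finite and run all four rules together. We make the following assumptions, with constants $K\ge1$ and $R\ge0$.

1. Each cell has at most $d$ incoming and $d$ outgoing bottom-up connections.
2. The weight bound satisfies $w\le\min(1/4,K/d)$, and $|b_j|\le K$.
3. Every teaching input satisfies $\sum_i(|a_i|-\beta)_+\le R$, where $\beta=K^{-2N}$.

The total synaptic strength $K$ need not be small. The third assumption allows a teacher of fixed strength $\beta$ on every output, however many there are, together with additional input of total strength $R$.

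We use the learning rates $\eta=\delta/d$ and $\eta_W=\delta^4/d$. The reference is exact gradient ascent with the same learning rate, clipping and initial weights:

$$
\overline W(t+1)=\operatorname{clip}\big[\overline W(t)+\eta_W\nabla\mathcal L(\overline W(t))\big],\qquad \overline W(0)=W(0).
$$

Errors are measured in the rescaled weights $dW_{ji}\in[-K,K]$. These move at step size $\delta^4$, so $S\delta^{-4}$ steps correspond to a learning time $S$.

**Theorem 3.** *For all $K,N,R$, $S\ge1$ and $\varepsilon>0$ there is $\delta_0>0$ with the following property. Take any network and example distribution satisfying 1–3, and integers $1/\delta$ and $T$ with*

$$
\delta\le\delta_0/d^2,\qquad 1/\delta_0\le T\le\delta_0/\delta^3 .
$$

*Start from any activity and any weights within the clipping intervals.*

*(i) The circuit becomes and remains nearly self-predicting. Each mismatch*

$$
X\in\{B_{ij}-W_{ji},\ \ V_{ji}-W_{ji},\ \ z_{ij}-(e^{W_{ji}}-1)\}
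$$

*satisfies $\mathrm E\,(dX(t))^2\le\varepsilon$ for all $t\ge\varepsilon\delta^{-4}$.*

*(ii) The circuit follows the gradient. For all $t\le S\delta^{-4}$,*

$$
\frac1{nd}\sum_{i\to j}\mathrm E\big(dW_{ji}(t)-d\overline W_{ji}(t)\big)^2\le\varepsilon .
$$

The constant $\delta_0$ depends on neither $n$ nor $d$. With the largest admissible $\delta$ and $T$, the elapsed time $S\delta^{-3}$ is $O(d^6)$ and the number of examples is $O(S/\delta_0)$. We have not optimized the exponent. For a fixed network, every bounded teacher satisfies assumption 3 with some $R$, so no weak-teacher limit is needed.

Part (i) rests on a property of spike timing. When cell $i$ becomes active, the rate of cell $j$ is multiplied by exactly $e^{W_{ji}}$, whatever the teacher and the other cells are doing. When $j$ becomes active, the rate of $i$ is multiplied by $e^{B_{ij}}$. If both cells are silent, the expected change (5) is therefore, to leading order,

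$$
\eta\delta^2\rho_i\rho_j\big(e^{W_{ji}}-e^{B_{ij}}\big).
$$

The teacher enters only through the positive factor $\rho_i\rho_j$. It changes the speed of the rule and leaves its target fixed. Rules (6) and (7) have the same property.

Part (ii) also needs activity to settle in a time independent of $n$. This does not follow from weak coupling: without interneurons, the symmetric circuit is a Boltzmann machine, and for large $K$ this class includes slowly mixing ferromagnets. With interneurons, the stationary distribution has a feedforward structure, which lets us control relaxation one layer at a time.

## 4 Conclusions

The analysis gives three predictions for circuits of this kind. Interneurons that cancel feedback should have overdispersed spike counts at fixed input. At unit gain, their inhibition should slightly exceed the excitation it cancels, since $Q=-B-B^2+O(B^3)$. Top-down synapses should potentiate when the postsynaptic spike comes first, an order that has been reported at distal synapses (Letzkus et al., 2006).

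Several idealizations remain. Pyramidal cells are two-state units. Interneurons are much faster than pyramidal cells, are paired with them one-to-one and share their thresholds. Inputs change slowly. Weights may take either sign, although the proof also applies with $W,B,V\in[0,w]$ and $z\in[0,e^w-1]$, which respects Dale's law. The constants deteriorate with depth and synaptic strength, and we have not tested the circuit in simulation. Finally, Theorem 3 guarantees tracking of gradient ascent over any fixed learning time. It does not guarantee a global optimum.

Within this model, single stochastic neurons and local, continuously active plasticity suffice to solve the credit assignment problem in deep networks.

---

# Supplementary Material

## Supplementary analysis

**Activity in the self-predicting state (proof of Theorem 1).** Let $h_i=0$, and let $h^i$ be $h$ with cell $i$ flipped. For a hidden cell, (3) gives

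$$
\frac{\pi(h^i)}{\pi(h)}=e^{v_i}\prod_je^{W_{ji}h_j}\frac{1+e^{v_j}}{1+e^{v_j+W_{ji}}}=e^{v_i}\prod_j\frac{e^{W_{ji}h_j}}{1+(e^{W_{ji}}-1)\phi(v_j)}. \tag{S1}
$$

By (2) and (8), this equals $\rho_i$. For an output cell the ratio is $e^{v_i+a_i}=\rho_i$. The reverse transition has rate $1$, so detailed balance holds. All rates are positive, so the stationary distribution is unique. Finally, $\partial\log p/\partial W_{ji}=F_{ji}$, and differentiating $\ell$ gives (9). ∎

**Interneuron spike statistics (proof of Theorem 2).** Label the hidden and output cells $1$ and $2$, and let $\mu$ be the stationary distribution. The two zero-mean conditions say that

$$
\mu(h_1=1)=\phi(v_1),\qquad \mu(h_2=1\mid h_1=1)=\phi(b+W).
$$

Hence $\mu=p$ on the two states with $h_1=1$, and the edge between them carries no net probability flux. The four states form a cycle. By stationarity, no edge carries a net flux. Detailed balance between the two states with $h_1=0$ now gives $\mu=p$ everywhere.

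Let $\Phi_b(y)=\sum_kP_b(k)y^k$. The interneuron has potential $b$ when $h_1=0$. By (S1), detailed balance on the remaining two edges reads

$$
e^{Bh_2}\Phi_b(e^Q)=\frac{e^{Wh_2}}{1+(e^W-1)\phi(b)},\qquad h_2=0,1. \tag{S2}
$$

Thus $B=W$. Since $W>0$, we also have $e^Q\in(0,1)$. Distinct values of $W$ give distinct values of $e^Q$, so these values have an accumulation point inside $(0,1)$.

The functions $(1/\Phi_b(y)-1)/\phi(b)$ are real-analytic on $(0,1)$. By (S2), they agree for all $b$ at each point $y=e^{Q(W)}$. They therefore equal a single function $q(y)$, and

$$
\Phi_b(y)=\frac1{1+\phi(b)q(y)},\qquad q(y)=\lim_{b\to-\infty}\sum_{k\ge1}\frac{P_b(k)}{\phi(b)}(1-y^k).
$$

Taking $y=1/2$ shows that the measures $P_b(k)/\phi(b)$ on $k\ge1$ have bounded mass. A subsequence converges on the compact space $\{1,2,\dots,\infty\}$. This gives

$$
q(y)=\sum_{k\ge1}\theta_k(1-y^k)+\theta_\infty
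$$

with nonnegative, summable coefficients. Since $\Phi_b(y)\to1$ as $y\uparrow1$, we have $\theta_\infty=0$. Put $\kappa=\sum_k\theta_k$, which is positive by (S2). Then $\Phi_b$ is the generating function of a geometric number, with mean $\kappa\phi(b)$, of independent clusters with size distribution $\theta_k/\kappa$.

If $Z$ is a cluster size, then

$$
\operatorname{Var}g=\kappa\phi(b)\,\mathrm EZ^2+(\mathrm Eg)^2\ge\mathrm Eg+(\mathrm Eg)^2 .
$$

This proves the theorem. ∎

For a deterministic graded output $r(b)$, (S2) would require $-Q(W)r(b)=\log(1+(e^W-1)\phi(b))$. The right-hand sides for two distinct positive weights would then be proportional as functions of $\phi(b)$. Their first two Taylor coefficients at zero rule this out.

**Rates and moments.** The rest of this note proves Theorem 3. Positive constants $C,c$ depend only on $K,N,R$ and may change from line to line. We take $\delta_0$ sufficiently small. Let $\mathcal F_t$ be the history that determines the activity, weights and example at the start of step $t$. Let $\sigma_i(t)=s_i(t)+o_i(t)$ indicate a flip.

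The assumptions give

$$
|v_i|\le2K,\qquad |a_i|\le1+R,\qquad |z_{ij}|\le\min(2w,0.3),\qquad (1-z_{ij})^2\le3/2 .
$$

The matrix $|W|$ of absolute weights has row and column sums at most $K$, and hence operator norm at most $K$. By (2), $c\le\rho_i,\lambda_i\le C$.

Flipping cell $r$ changes each of $\rho_i$, $(1-h_i)\rho_i$, $\lambda_i$ and $\phi(v_i^{\rm I})$ by at most

$$
\gamma_{ir}=C\big(\mathbf 1\{i=r\}+w\,\mathbf 1\{i,r\text{ connected}\}+w^2\,\#\{j:i\to j,\ r\to j\}\big). \tag{S3}
$$

The matrix $\gamma$ is symmetric, with row sums at most $C$. The derivatives of the same quantities with respect to the weights are bounded by $C$ for at most $3d$ weights, are bounded by $Cw$ for at most $d^2$ further entries of $V$, and vanish otherwise. These derivative bounds sum to at most $Cd$.

A count $g_j$ is geometric with ratio at most $1/2$. Weighting its law by $(1-z_{ij})^{2g_j}$ gives a geometric law with ratio at most $3/4$. The normalizing factor is

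$$
\big[1-\phi(v_j^{\rm I})\big((1-z_{ij})^2-1\big)\big]^{-1}\le e^{Cw}.
$$

Consequently $\mathrm E[e^{2u_i}P\mid\mathcal F_t]\le C$ for any product $P$ of at most three counts from step $t$, including $P=1$.

Given the counts, flips are independent, with probabilities at most $\delta(1+e^{u_i})$. Together with $0\le y-\min(1,y)\le y^2$ for $y\ge0$, this yields

$$
\begin{gathered}
\mathrm E[\sigma_iP\mid\mathcal F_t]\le C\delta,\qquad \mathrm E[\sigma_i\sigma_r\mid\mathcal F_t]\le C\delta^2\quad(i\ne r),\\
\mathrm E[s_iP\mid\mathcal F_t]=\delta(1-h_i)\,\mathrm E[e^{u_i}P\mid\mathcal F_t]+O(\delta^2).
\end{gathered} \tag{S4}
$$

**Plasticity of top-down and lateral synapses.**

*Lemma 1.* There is $t_*\le Cd\delta^{-3}\log(1/\delta)$ such that every mismatch satisfies $\mathrm EX(t)^2\le C\delta$ for all $t\ge t_*$.

*Proof.* Write the relevant update (5), (6) or (7) as $\eta\xi(t)$. In step $t$, any weight onto cell $j$ or interneuron $j$, or from either of them to an apical dendrite, changes by at most $C\eta(1+g_j(t-1)+g_j(t))$. Here the counts are zero if $j$ has no partner. Bottom-up weights change by at most $\eta_W=\eta\delta^3$. Successive conditioning in (S4) gives

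$$
\mathrm E|\xi(t)|+\mathrm E\xi(t)^2\le C\delta^2,\qquad \mathrm E\big[|\xi(t)|\,|X(t)-X(t-1)|\big]\le C\eta\delta^2. \tag{S5}
$$

*Mean drift.* Suppose steps $t-1$ and $t$ use the same example. Each term of $\xi(t)$ contains one flip from step $t-1$, say of cell $r$. Conditioning on $\mathcal F_t$ replaces a spike in step $t$ by $\delta(1-h)\rho+O(\delta^2)$, an offset by $\delta h$, and a count by $\phi(v^{\rm I})$. Every term then carries a prefactor $\delta$.

Now evaluate these factors at $h(t-1)$ with only cell $r$ flipped, and use the weights of step $t-1$ throughout. By (S3) and (S4), ignoring the other flips costs at most $\delta\cdot C\delta^2$ in mean absolute value. By the derivative bounds, ignoring the weight changes costs at most $\delta\cdot Cd\eta\cdot\delta=C\delta^3$. Hence

$$
\mathrm E\big|\mathrm E[\xi(t)\mid\mathcal F_{t-1}]-\delta^2M(t-1)\big|\le C\delta^3, \tag{S6}
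$$

where, dropping the synaptic indices,

$$
\begin{aligned}
M^B&=\chi\,\rho_i\rho_j\,(e^W-e^B), &&\chi=(1-h_i)(1-h_j),\\
M^V&=\chi\,\rho_j\,(1-e^{V-W}), &&\chi=h_i(1-h_j),\\
M^z&=\chi\,\rho_i(1-z)\big[\phi(v_j^{\rm I}+V)-\phi\big(v_j^{\rm I}+\log(1+z)\big)\big], &&\chi=1-h_i .
\end{aligned}
$$

The first two formulas hold because $\rho_j$ depends on $h_i$ only through $e^{Wh_i}$, and $\rho_i$ depends on $h_j$ only through $e^{Bh_j}$. For the third, the count after the spike has mean $\phi(v_j^{\rm I}+V)$. The count before it is weighted by $(1-z)^{g_j}$, which gives

$$
\frac{\mathrm E[e^{u_i}g_j]}{\mathrm E\,e^{u_i}}=\frac{(1-z)\phi(v_j^{\rm I})}{1+z\phi(v_j^{\rm I})}=\frac{1-z}{1+z}\,\phi\big(v_j^{\rm I}+\log(1+z)\big).
$$

All arguments of $\phi$ lie in a bounded interval. The mean value theorem gives $XM\le-c\chi X^2$ for $B$ and $V$. For $z$, split $V-\log(1+z)$ into $V-W$ and $W-\log(1+z)$. Young's inequality then gives

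$$
XM\le-c\chi X^2+C(V-W)^2 .
$$

*Recurrence of the required state.* By (S4), in any step and from any history, either of the cells $i,j$ flips without the other with probability at least $c\delta$. Neither flips with probability at least $1-C\delta$. Reaching a state with $\chi=1$ takes $k\le2$ flips. Summing over their positions in $1/\delta$ steps gives

$$
\Pr\big(\chi(t)=1\mid\mathcal F_{t-1/\delta}\big)\ge\min_{k\le2}\binom{1/\delta}k(c\delta)^k(1-C\delta)^{1/\delta}\ge c .
$$

We have $|X|\le1$. By (S5), $X$ changes by at most $C\eta\delta$ in mean absolute value over $1/\delta+1$ steps. Therefore, for $t>1/\delta$,

$$
\mathrm E[\chi(t-1)X(t-1)^2]\ge c\,\mathrm EX(t)^2-C\delta. \tag{S7}
$$

*Contraction.* Each target in (8) lies in the corresponding clipping interval, so clipping cannot increase the distance to it. The target moves by at most $2\eta_W$ per step. Thus

$$
X(t+1)^2\le(X(t)+\eta\xi(t))^2+C\eta\delta^3 .
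$$

Put $m(t)=\mathrm EX(t)^2$. Use (S5) to replace $X(t)$ by $X(t-1)$ in the cross term, and then apply (S6) and (S7). For $B$ and $V$ we obtain, for $t>1/\delta$,

$$
m(t+1)\le(1-c\eta\delta^2)\,m(t)+C\eta\delta^3+C\eta\delta^2\,\mathbf 1\{\text{a new example starts at }t\}.
$$

At the start of an example, this follows from (S5) alone. Such steps are at least $1/\delta$ apart, so their discounted contributions sum to at most $C\eta\delta^2/(c\eta\delta)\le C\delta$. Hence

$$
m(t)\le Ce^{-c\eta\delta^2t}+C\delta .
$$

For $z$, the recursion has the additional term $C\eta\delta^2\,\mathrm E(V-W)^2(t-1)$. This is $O(\eta\delta^3)$ once the bound for $V$ has reached $C\delta$, and the same argument applies from then on. Since $\eta\delta^2=\delta^3/d$, the lemma follows. ∎

Because $d^2\delta\le\delta_0$, Lemma 1 gives

$$
\mathrm E(dX(t))^2\le C\delta_0\quad(t\ge t_*),\qquad \delta^4t_*\le Cd\delta\log(1/\delta)\le C\sqrt{\delta_0}. \tag{S8}
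$$

This proves part (i) of Theorem 3.

**Relaxation under a distributed teacher.** For a function on a discrete cube, write $D_if(h)=f(h^i)-f(h)$. We call $f$ *1-Lipschitz* if $|D_if|\le1$ for all $i$. Let $\operatorname{Ent}f=\mathrm E[f\log f]-\mathrm Ef\log\mathrm Ef$. A distribution $\nu$ satisfies the logarithmic Sobolev inequality $\mathrm{LS}(A)$ if

$$
\operatorname{Ent}_\nu f\le A\sum_i\mathrm E_\nu(D_i\sqrt f)^2\qquad\text{for all }f>0 .
$$

We use the following criterion of Marton (2019, Theorem 2 and Lemma 1). Suppose all single-site conditional probabilities of $\nu$ are at least $\alpha>0$. Suppose flipping site $r$ changes the conditional probability at site $i$ by at most $A_{ir}$, where this matrix has zero diagonal and operator norm at most $1/2$. Then $\nu$ satisfies LS with a constant depending only on $\alpha$.

We also use three standard consequences of $\mathrm{LS}(A)$ (Holley and Stroock, 1987; Diaconis and Saloff-Coste, 1996):

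- $\operatorname{Var}_\nu f\le A\sum_i\mathrm E_\nu(D_if)^2$.
- A distribution whose density relative to $\nu$ lies in $[e^{-R},e^R]$ satisfies $\mathrm{LS}(e^{2R}A)$.
- Under a $\nu$-reversible chain with all flip rates at least $c$, relative entropy to $\nu$ decreases by at least the factor $e^{-c\tau/A}$ in time $\tau$.

Finally, suppose $|D_i\psi|\le c_i$ and $0<\theta\le1/\max_ic_i$. Then every distribution $\mu$ satisfies

$$
\theta(\mathrm E_\mu\psi-\mathrm E_\nu\psi)\le\mathrm{KL}(\mu\|\nu)+A\theta^2\sum_ic_i^2. \tag{S9}
$$

This is Herbst's argument. Applying LS to $e^{\theta\psi}$ bounds the derivative of $\theta^{-1}\log\mathrm E_\nu e^{\theta\psi}$ by $A\sum_ic_i^2$. Integration and the variational formula for relative entropy give (S9).

The next proof propagates LS along a Markov chain, in the spirit of Djellout et al. (2004). The teacher acts on arbitrarily many outputs, so it cannot be treated as a bounded perturbation of $p$. We first show that it creates only weak dependence within each layer.

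*Lemma 2.* Under assumptions 1–3, $\pi$ satisfies $\mathrm{LS}(C)$.

*Proof.* Clipping the entries of $a$ to $[-\beta,\beta]$ changes $\pi$ by a density in $[e^{-R},e^R]$. We may therefore assume $|a_i|\le\beta$.

*Dependence within a layer.* Define

$$
G_k(\mathbf h_k)=\log\mathrm E_p[e^{a\cdot\mathbf h_N}\mid\mathbf h_k],\qquad \nu_{k,v}(y)\propto e^{v\cdot y+G_k(y)} .
$$

Under $\pi$ the layers form a Markov chain. The conditional law of layer $k$ is $\nu_{k,v}$, with $v$ its vector of basal potentials. Set $J^k_{ir}=\max|D_iD_rG_k|$ for $i\ne r$, set $J^k_{ii}=0$, and put

$$
\alpha_k=\max_i\max|D_iG_k|+\max_i\sum_rJ^k_{ir}.
$$

Then $\alpha_N\le\beta$. We claim that $\alpha_k\le1$ implies $\alpha_{k-1}\le K^2\alpha_k$ for $k\ge2$.

We have $G_{k-1}(h)=\Psi(b+Wh)$, where

$$
\Psi(v)=\log\sum_ye^{v\cdot y+G_k(y)}-\sum_j\log(1+e^{v_j}).
$$

The conditional log-odds of $y_j$ under $\nu_{k,v}$ differ from $v_j$ by at most $\alpha_k$. Hence

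$$
|\partial_j\Psi|=|\mathrm Ey_j-\phi(v_j)|\le\alpha_k/4,\qquad |\partial_j^2\Psi|=|\operatorname{Var}y_j-\phi'(v_j)|\le\alpha_k/4 .
$$

For $r\ne j$, $\partial_j\partial_r\Psi=\operatorname{Cov}(y_j,y_r)$. We bound this by the coupling argument of Dobrushin (1970). Run Gibbs samplers conditioned on $y_j=0$ and on $y_j=1$, always updating the same site with an optimal coupling. In a stationary coupling, the vector $\mathbf p$ of disagreement probabilities satisfies $\mathbf p\le\mathbf e_j+J^k\mathbf p/4$, where $\mathbf e_j$ is the $j$-th unit vector. Since $\operatorname{Var}y_j\le1/4$,

$$
|\operatorname{Cov}(y_j,y_r)|\le\tfrac14\big[(I-J^k/4)^{-1}\big]_{rj}.
$$

The inverse is symmetric, and its off-diagonal row sums are at most $\sum_{m\ge1}(\alpha_k/4)^m\le\alpha_k/3$. The Hessian of $\Psi$ is thus dominated entrywise by a matrix $\Gamma$, independent of $v$, with row sums at most $\alpha_k/3$. Integrating the derivatives gives

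$$
|D_iG_{k-1}|\le K\alpha_k/4,\qquad J^{k-1}\le|W|^T\Gamma|W| .
$$

So $\alpha_{k-1}\le(K/4+K^2/3)\alpha_k\le K^2\alpha_k$, as claimed.

By the choice of $\beta$, all $\alpha_k$ are at most $1$. Marton's criterion, with the matrix $J^k/4$ and the lower bound $\phi(-2K-1)$, shows that every conditional layer distribution satisfies $\mathrm{LS}(C)$.

*Dependence across layers.* For $f>0$, let $f_k=\mathrm E_\pi[f\mid\mathbf h_1,\dots,\mathbf h_k]$, and define

$$
H_k=\mathrm E_\pi\operatorname{Ent}(f_k\mid\mathbf h_1,\dots,\mathbf h_{k-1}),\qquad \mathcal E_k=\sum_{i\in\text{layer }k}\mathrm E_\pi(D_i\sqrt f)^2 .
$$

The chain rule gives $\operatorname{Ent}_\pi f=\sum_kH_k$. The first part of the proof gives

$$
H_k\le C\sum_{i\in\text{layer }k}\mathrm E_\pi(D_i\sqrt{f_k})^2. \tag{S10}
$$

In particular, $H_N\le C\mathcal E_N$.

Now let $k<N$, and fix the state $h$ of the first $k$ layers. Let $\nu$ be the conditional law of layer $k+1$. Flipping a cell $i$ of layer $k$ multiplies this law by the density

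$$
Z_i(y)\propto\exp\Big(\pm\sum_jW_{ji}y_j\Big),\qquad Z_i\le e^K,\qquad |D_jZ_i|\le e^K|W_{ji}| .
$$

Let $\mu=f_{k+1}(h,\cdot)\,\nu/f_k(h)$ and $q_i=\mathrm E_\mu Z_i-1$, so that $|q_i|\le e^K$. The function $\psi=\sum_iq_iZ_i$ satisfies $\mathrm E_\mu\psi-\mathrm E_\nu\psi=\sum_iq_i^2$. Its differences are bounded by $c_j=e^K\sum_i|W_{ji}||q_i|$, with $c_j\le C$ and $\sum_jc_j^2\le C\sum_iq_i^2$. Taking a small constant $\theta$ in (S9) yields

$$
\sum_iq_i^2\le C\,\mathrm{KL}(\mu\|\nu)=C\,\frac{\operatorname{Ent}_\nu f_{k+1}(h,\cdot)}{f_k(h)}. \tag{S11}
$$

Let $\mathrm E^i$ average the later layers under $\pi(\cdot\mid h^i)$. By definition and by the Markov property,

$$
\mathrm E^if(h^i,\cdot)=f_k(h^i),\qquad \mathrm E^if(h,\cdot)=(1+q_i)f_k(h).
$$

The triangle inequality in $L^2$ and the bound $|\sqrt{1+q}-1|\le|q|$ give

$$
(D_i\sqrt{f_k})^2\le2\,\mathrm E^i(D_i\sqrt f)^2+2f_k(h)q_i^2 .
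$$

The marginal probabilities of $h$ and $h^i$ differ by a factor of at most $e^{2K+1}$. Average over $h$, sum over $i$, and use (S10) and (S11). The result is

$$
H_k\le C\mathcal E_k+CH_{k+1}.
$$

Downward induction gives $\operatorname{Ent}_\pi f\le C\sum_k\mathcal E_k$. ∎

We record two consequences. Let $\mathcal P_\tau$ be the semigroup of the self-predicting continuous-time circuit. Every state has $-\log\pi(h)\le Cn$, so from any initial state the relative entropy at time $\tau$ is at most $Cne^{-c\tau}$. Apply (S9) to $\pm\psi$ with $\theta=e^{-c\tau/2}$. After adjusting $c$, every 1-Lipschitz $\psi$ satisfies

$$
\max_h|\mathcal P_\tau\psi(h)-\mathrm E_\pi\psi|\le Cne^{-c\tau}. \tag{S12}
$$

Next, the second derivative of $\ell$ in a direction $U$ is

$$
\operatorname{Var}_\pi\Big(\sum_{i\to j}U_{ji}F_{ji}\Big)-\mathrm E_\pi\sum_j\phi'(v_j)\Big(\sum_iU_{ji}h_i\Big)^2 .
$$

Flipping cell $r$ changes the sum inside the variance by at most

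$$
\sum_i|U_{ri}|+\sum_j|U_{jr}|+\sum_j|W_{jr}|\sum_i|U_{ji}| .
$$

By the variance inequality and Cauchy–Schwarz, both terms of the second derivative are at most $Cd\sum U_{ji}^2$ in absolute value. Define

$$
\langle U,U'\rangle=\frac1{nd}\sum_{i\to j}U_{ji}U'_{ji},
$$

with associated norm $\|\cdot\|$. For weights within the clipping interval, we have shown that

$$
\|\nabla\ell(W)-\nabla\ell(W')\|\le C\|d(W-W')\|. \tag{S13}
$$

**Activity of the plastic circuit.** We now compare the parallel, finite-step circuit with the self-predicting continuous-time circuit.

*Lemma 3.* Let $\tau$ be a positive integer, let $t_1\ge t_*$, and suppose one example is shown throughout steps $t_1,\dots,t=t_1+\tau/\delta$. Let $\pi$ correspond to this example and to $W(t_1)$. For every $\mathcal F_{t_1}$-measurable 1-Lipschitz function $\psi$,

$$
\big|\mathrm E[\psi(h(t))-\mathrm E_\pi\psi]\big|\le Cn\zeta,\qquad \zeta=e^{-c\tau}+e^{C\tau}\delta_0^{1/3}.
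$$

*Proof.* Let $\lambda_i^*$ and $\mathcal P$ be the rates and semigroup of the self-predicting circuit with weights $W(t_1)$. We call this the ideal chain. Lemma 1 and the derivative bounds give, at every step of the window,

$$
\mathrm E|\lambda_i-\lambda_i^*|\le Cd\big(\sqrt\delta+\tau\eta_W/\delta\big)\le C\tau\sqrt{\delta_0}. \tag{S14}
$$

*One step of the actual circuit.* Condition on the history. Let $y_i=h_i+(1-h_i)e^{u_i}$, and realize the step by flipping $i$ when $U_i\le\delta y_i$, where the $U_i$ are independent and uniform on $[0,1]$.

First replace $y_i$ by $\min(y_i,\Lambda)$, where $\Lambda=\delta_0^{-1/3}$. Since $\mathrm Ey_i^2\le C$, this changes the outcome at cell $i$ with probability at most $C\delta/\Lambda$. Only cells with $U_i\le\delta\Lambda$ can now flip. Call them candidates.

Next, whenever a candidate shares an interneuron with another candidate, give it private independent copies of its counts. A cell shares interneurons with at most $d^2$ others. This modification therefore affects it with probability at most $d^2\delta^2\Lambda^2\le\delta\delta_0^{1/3}$.

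Given all the $U_i$, the modified flips are independent, and the probability that $i$ flips depends only on $U_i$. They are therefore independent unconditionally, with probabilities $\delta\lambda_i+O(\delta/\Lambda)$.

*One step of the ideal chain.* Couple two flip processes so that corresponding cells flip together at the smaller of their two rates. Disagreements are created at a total rate bounded by the sum of the absolute rate differences.

For two copies of the ideal chain, (S3) bounds this sum by $C$ times their Hamming distance. Hence $\mathcal P_\tau$ increases Lipschitz constants by at most $e^{C\tau}$.

Now compare the ideal chain with the process whose rates are frozen at their initial values. During a time $\delta$, the mean sum of rate differences is at most $Cn\delta$. The two processes therefore end within mean distance $Cn\delta^2$. In the frozen process, cells end up flipped independently, with probabilities $\delta\lambda_i^*+O(\delta^2)$.

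*Accumulating the errors.* Combining these couplings, one actual step and an ideal evolution of duration $\delta$ from the same state end within mean Hamming distance

$$
Cn\delta\delta_0^{1/3}+\delta\sum_i|\lambda_i-\lambda_i^*| .
$$

Put $\psi_k=\mathcal P_{\tau-k\delta}\psi$. Each $\psi_k$ has Lipschitz constant at most $e^{C\tau}$. By the last bound and (S14),

$$
\big|\mathrm E[\psi_{k+1}(h(t_1+k+1))-\psi_k(h(t_1+k))]\big|\le Ce^{C\tau}n\delta\delta_0^{1/3}.
$$

Sum over $0\le k<\tau/\delta$ and apply (S12). Powers of $\tau$ are absorbed into $e^{C\tau}$. ∎

**Learning as gradient ascent (proof of Theorem 3, part ii).** Let $Y(t)=d(W(t)-\overline W(t))$. Its entries are bounded by $2K$. The entries of $F$, $\nabla\ell$ and $\nabla\mathcal L$ are bounded by $1$, and so are their norms. Clipping is nonexpansive and $d\eta_W=\delta^4$, so (S13) gives

$$
\mathrm E\|Y(t+1)\|^2\le(1+C\delta^4)\,\mathrm E\|Y(t)\|^2+2\delta^4\,\mathcal R(t)+4\delta^8, \tag{S15}
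$$

where

$$
\mathcal R(t)=\mathrm E\langle Y(t),F(t)-\nabla\mathcal L(W(t))\rangle,\qquad |\mathcal R(t)|\le C .
$$

Fix a positive integer $\tau$. For a step $t$, let $t_0$ be the start of the current example, and let $t_1=t-\tau/\delta$. Call $t$ *good* if $t_1\ge\max(t_0,t_*)$.

During one example, each entry of $dW$ and $d\overline W$ moves by at most $\delta^3T\le\delta_0$. For a good step, we may thus evaluate $Y$ and $W$ at any of $t_0,t_1,t$ in the inner products below, at a cost of $C\delta_0$. For gradients this uses (S13).

Consider the $\mathcal F_{t_1}$-measurable function

$$
\psi(h)=\langle Y(t_1),F(h;W(t_1))\rangle .
$$

Flipping one cell changes at most $2d$ entries of $F$ directly, each by at most $1$. It also changes at most $d^2$ entries through the basal potentials, each by at most $w/4$. Hence $\psi$ has Lipschitz constant $C/n$. Lemma 3 and (9) give

$$
\mathrm E\langle Y(t),F(t)\rangle=\mathrm E\langle Y(t_0),\nabla\ell(W(t_0);x,a)\rangle+O(\zeta).
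$$

The current example is independent of $Y(t_0)$ and $W(t_0)$. Averaging over it replaces $\nabla\ell$ by $\nabla\mathcal L$. Therefore $|\mathcal R(t)|\le C\zeta$ at every good step.

Among the first $S\delta^{-4}$ steps, the number that are not good is at most

$$
t_*+\frac\tau\delta\Big(\frac S{\delta^3T}+2\Big).
$$

By (S8) and $T\ge1/\delta_0$, this number multiplied by $\delta^4$ is at most $CS\tau\sqrt{\delta_0}$. Since $Y(0)=0$, iterating (S15) yields

$$
\max_{t\le S\delta^{-4}}\mathrm E\|Y(t)\|^2\le CSe^{CS}\big(e^{-c\tau}+e^{C\tau}\delta_0^{1/3}\big).
$$

Choose $\tau$ large and then $\delta_0$ small, so that this bound and both bounds in (S8) are at most $\varepsilon$. These choices depend only on $K,N,R,S$ and $\varepsilon$. ∎
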